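# Integer Ring Loading under Changing Demands in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

ABSTRACT *We study the ring loading problem with integer demand splitting on a fixed undirected ring of $n$ nodes whose demands change one at a time. After nearly linear preprocessing, our deterministic algorithm restores an exactly optimal integer routing in $O(\log^4 n)$ worst-case time per change, with arithmetic counted at unit cost. The routing is kept implicitly, and the flow of any pair or the load of any link is reported in $O(\log^2 n)$ time. We show that an explicit optimal routing cannot be maintained in sublinear time. With logarithmic word size, even maintaining the optimal value deterministically takes $\Omega((\log n/\log\log n)^2)$ worst-case time per operation.*

## 1. Introduction

Consider an undirected ring with nodes $V=\{1,\dots,n\}$, $n\ge3$, numbered clockwise, and links $L=\{1,\dots,n\}$, where link $l$ joins node $l$ to the next node. A set $K$ of distinct node pairs is given. Pair $k$ has ends $o(k)<d(k)$ and an integer demand $r_k\ge 0$. Each demand must be divided into two integer parts, one for each path between its ends. The ring loading problem with integer demand splitting asks for a division whose largest link load is as small as possible.

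The problem comes from the sizing of SONET rings. Lee and Chang [8] solved it to within one unit. Myung [9] obtained an exact algorithm by correcting their solution with a vertex of an auxiliary polyhedron, and later gave an $O(n|K|)$ algorithm [10]. Other exact methods appear in [3, 13, 15]. The best known bound is due to Wang [16], whose algorithm runs in $O(n+|K|)$ time. For the unsplittable version, which we do not treat, see [13, 14].

Linear time is the natural limit for a single instance. However, when traffic changes, or a planner varies one forecast after another, the next instance differs from the last in one number. To our knowledge, no bound better than solving it again from the start has been proved. In this paper we reduce the time per change from $O(n+|K|)$ to $O(\log^4 n)$, after $O(n\log^3n+|K|\log^2n)$ preprocessing. A demand may be inserted, deleted or changed by an arbitrary amount. We also allow an additive offset on each link, which covers traffic with prescribed routes and feasibility under unequal capacities. For one isolated instance, Wang's algorithm remains faster.

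The optimal routing is accessed through queries that take $O(\log^2n)$ time each. This kind of access, used in [2] for dynamic convex bipartite matching, is necessary: Section 4 shows that two unit changes can force $n/4-1$ demands to reverse direction. We also deduce from a theorem of Larsen [7] that $\Omega((\log n/\log\log n)^2)$ worst-case time is needed by deterministic algorithms with logarithmic word size. We do not close the gap between the two polylogarithmic bounds.

We use two known ideas. The first is the cut and parity criterion for integer routing [11, 3, 13]. Our formula for the optimal value is a form of it, and we prove it by a construction that can be evaluated one demand at a time. The second is a binary tree of upper envelopes, due to Overmars and van Leeuwen [12] and extended to pseudo-lines in [1]. Such trees give submatrix maxima in static Monge matrices [5, 4], and an operation that raises one row was added in [6]. In our problem a single change alters whole rectangles of the matrix of cut values and switches parities along an arc. The new step is to store maxima only for those pairs of intervals in which each contains the breakpoint of the other. These maxima determine all the others, and a change disturbs only $O(\log^2n)$ of them.

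## 2. An algorithm for the integer ring loading problem with changing demands

Let $L_k^+=\{o(k),\dots,d(k)-1\}$ be the clockwise path of pair $k$, and let $x_k$ be the amount sent along it. Put $X=\{\mathbf x\in \mathbb Z^K: 0\le x_k\le r_k\}$ and
$$g(\mathbf x,l)=\sum_{k:\,l\in L_k^+}x_k+\sum_{k:\,l\notin L_k^+}(r_k-x_k).$$
Each link has an integer offset $b_l$ of either sign. Our problem is
$$(P)\qquad z=\min_{\mathbf x\in X}F(\mathbf x),\qquad F(\mathbf x)=\max_{l\in L}\{b_l+g(\mathbf x,l)\}.$$
The problem of [9] is the case $b=0$. If $-b_l$ is the capacity of link $l$, then $z\le0$ exactly when an integer routing fits the capacities.

An *update* adds an integer $\delta$ either to one demand, which must remain nonnegative, or to all offsets in an interval of $L$. Absent pairs have demand zero. Arithmetic on indices, and on integers of the order of $\sum r_k+\sum|b_l|$, is counted at unit cost.

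We first describe the solution to be maintained. Let $D(i,j)$ be the total demand of the pairs $k$ for which exactly one of the links $i,j$ lies in $L_k^+$. This is the demand separated by deleting the two links, and $D(i,i)=0$. Put
$$E(i,j)=D(i,j)+b_i+b_j.$$
A *pattern* on a nonempty set of links is a $0$–$1$ function $w$ such that
$$M_w(i,j)=E(i,j)+w(i)+w(j)$$
is even for all $i,j$ in the set. Every such set has exactly two patterns (Lemma 1).

Choose a pattern $w$ on $L$ for which $\max_{i,j}M_w(i,j)$ is smallest, and let $s\le t$ be links attaining this maximum. Define
$$\hat z=M_w(s,t)/2,\qquad c_l=\hat z-b_l-w(l).$$
Then
$$c_i+c_j-D(i,j)\ \text{ is even and nonnegative for all } i,j,\qquad c_s+c_t=D(s,t).\tag{1}$$

If $s=t$, the solution $\mathbf x^*$ sends every demand along the path that avoids $s$.

If $s<t$, let $U$ be the node set $\{s+1,\dots,t\}$. Let $B$ be the arc of links $t,t+1,\dots,n,1,\dots,s$, and write $\preceq$ for this order. For $j\in B$, let $W_j$ be the set of nodes met clockwise between links $t$ and $j$. Thus $W_t=\emptyset$ and $W_s=V\setminus U$. Let $\rho_v(j)$ be the total demand between $v\in U$ and $W_j$. For $s\le i\le t$ and $v\in U$, put
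$$y_i=\max_{j\in B}\{D(i,j)-c_j\},\qquad P_i=\frac{y_i+c_t-D(i,t)}2,\qquad p_v=P_v-P_{v-1}.\tag{2}$$
The solution $\mathbf x^*$ is given by two rules.

- A pair with both ends or no end in $U$ uses the path that avoids $s$ and $t$.
- Suppose pair $k$ has ends $v\in U$ and $a\notin U$, and let $j$ be the link just before $a$ in clockwise order. The amount
$$\min\{r_k,\ \max\{0,\ p_v-\rho_v(j)\}\}\tag{3}$$
goes clockwise from $v$, through $t$. The rest goes through $s$.

We now describe how the maxima in this construction are found. Fix a balanced binary tree whose leaves are the links $1,\dots,n$ in order, and identify its vertices with intervals of links. A *block* $I$ is a tree interval together with a pattern $w_I$ on it. The two blocks on an interval are *named* by their values on its first link. A block that is not a leaf has a first *half* $I'$ and a second half $I''$, obtained by restricting $w_I$ to the two children.

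For a link $j\notin I$, let
$$h_I(j)=\max_{i\in I}\{E(i,j)+w_I(i)\}.$$
Link $j$ *prefers* $I'$ if $h_{I'}(j)\ge h_{I''}(j)$, and it prefers $I''$ otherwise. The *threshold* $\theta(I)$ is the number of links outside $I$ that prefer $I'$. By Lemma 4, it determines all the preferences.

Let $I$ and $J$ be blocks on disjoint intervals. We say that $I$ *splits* $J$ if some link of $J$ prefers $I'$ and another prefers $I''$. A leaf splits nothing. The pair $\{I,J\}$ is *locked* if each block splits the other. The *value* of $(i,j)\in I\times J$ is $E(i,j)+w_I(i)+w_J(j)$, and we use the same term when $J=I$.

The algorithm stores:

- the halves and the threshold of each nonleaf block;
- for each locked pair, an element $\mathrm{best}(I,J)$ of maximum value in $I\times J$;
- for each block, an element $\mathrm{best}(I)$ of maximum value in $I\times I$.

It uses two searches. The first returns a link attaining $h_I(j)$. The second returns an element of maximum value in $I\times J$, for any disjoint blocks $I,J$.

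**Algorithm Descend**$(I,j)$;

begin
  **while** $I$ is not a leaf **do** replace $I$ by the half that $j$ prefers;
  **return** the link of $I$;
end;

**Algorithm Find**$(I,J)$;

begin
  **while** one of $I,J$ is not a leaf and does not split the other **do**
    replace it by the half that all links of the other prefer;
  **if** both are leaves **then return** their two links
  **else return** $\mathrm{best}(I,J)$;
end;

To evaluate (2) when $t\ge s+2$, we partition $B$ into $O(\log n)$ tree intervals. With the restrictions of $w$, they form blocks $J_1,\dots,J_\nu$ in clockwise order. Put $B_1=J_1$, and for $a\ge2$ let $B_a$ be the arc with halves $B_{a-1}$ and $J_a$, again carrying $w$. These *auxiliary blocks* have preferences and thresholds as above. They are used only by Descend.

For an update, let $S$ be $L_k^+$ if $r_k$ changes, and otherwise the interval whose offsets change. A block is *dirty* if it meets both $S$ and $L\setminus S$, and *clean* otherwise.

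**Algorithm Update**;

begin
  record the change in the structure of Lemma 5;
  [Thresholds]
  **for** each dirty block $I$, by decreasing depth, **do**
    identify $I'$ and $I''$;
    find $\theta(I)$ by binary search, evaluating $h_{I'}$ and $h_{I''}$ with Descend;
  [Locked pairs]
  **for** each locked pair $\{I,J\}$ with a dirty member, by decreasing sum of depths, **do**
    $\mathrm{best}(I,J):=$ the better of Find$(I',J)$ and Find$(I'',J)$;
  [Optimum]
  **for** each dirty block $I$, by decreasing depth, **do**
    $\mathrm{best}(I):=$ the best of $\mathrm{best}(I')$, $\mathrm{best}(I'')$ and Find$(I',I'')$;
  obtain $w,s,t,\hat z$ from the two blocks at the root;
  **if** $t\ge s+2$ **then** build $B_1,\dots,B_\nu$ in turn, finding the thresholds by binary search;
end;

## 3. Proof of the validity and running time of the algorithm

We begin with the properties of $\mathbf x^*$, and then turn to the stored information.

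**Lemma 1** *(i) For $\mathbf x\in X$, let $q(i,j)$ be the amount of flow that uses both $i$ and $j$. Then*
$$g(\mathbf x,i)+g(\mathbf x,j)=D(i,j)+2q(i,j).\tag{4}$$
*(ii) Let links $i,i',j,j'$ occur in this clockwise order, dividing the nodes into four possibly empty arcs $V_1,\dots,V_4$, where $V_1$ lies between $i$ and $i'$. Then*
$$D(i,j)+D(i',j')-D(i',j)-D(i,j')$$
*is twice the demand between $V_1$ and $V_3$.*

*(iii) A nonempty set of links has exactly two patterns. If $i_0$ belongs to the set, they satisfy $w(i)\equiv E(i_0,i)+w(i_0)\pmod 2$.*

**Proof:**
A unit of demand counted in $D(i,j)$ uses exactly one of the two links. Any other unit uses both or neither. This gives (i), including the case $i=j$.

For (ii), let $r_{ab}$ be the demand between $V_a$ and $V_b$. The assertion follows from
$$\begin{aligned}D(i,j)&=r_{13}+r_{14}+r_{23}+r_{24}, & D(i',j)&=r_{12}+r_{23}+r_{24},\\ D(i',j')&=r_{12}+r_{13}+r_{24}+r_{34}, & D(i,j')&=r_{14}+r_{24}+r_{34}.\end{aligned}$$

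By (4), for any $\mathbf x\in X$ the function $(b_l+g(\mathbf x,l))\bmod 2$ and its complement are patterns. The congruence in (iii) is part of the definition, and it shows that there are no others. □

**Lemma 2** *We have $\mathbf x^*\in X$ and $g(\mathbf x^*,l)\le c_l$ for all $l$. If $s=t$, then $g(\mathbf x^*,l)=D(s,l)$. If $s<t$, the following hold.*

*(i) Maximizers $\mu(i)\in B$ in (2) can be chosen with $\mu(s)=t$ and $\mu(t)=s$.*

*(ii) $g(\mathbf x^*,i)=y_i$ for $s\le i\le t$.*

*(iii) For any choice as in (i) and any $j\in B$, some $v\in U$ satisfies $\mu(v-1)\preceq j\preceq\mu(v)$. For every such $v$,*
$$g(\mathbf x^*,j)=\max_{i\in\{v-1,v\}}\{D(i,j)-y_i\}.$$

**Proof:**
If $s=t$, then $c_s=0$ and no flow uses $s$. By (4) and (1), $g(\mathbf x^*,l)=D(s,l)\le c_l$.

Assume $s<t$. By (1), $y_i\le c_i$. Equality is attained for $i=s$ at $j=t$, and for $i=t$ at $j=s$. This proves (i), and also $P_s=0$ and $P_t=c_t$.

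Put $R(i,j)=\sum_{v=s+1}^i\rho_v(j)$ and $e_j=(c_s+c_j-D(s,j))/2$. The latter is an integer by (1). Lemma 1(ii) for the links $s,i,t,j$, together with $D(s,t)=c_s+c_t$, gives
$$D(i,j)-c_j+c_t-D(i,t)=2\,(R(i,j)-e_j).\tag{5}$$
Hence
$$P_i=\max_{j\in B}\{R(i,j)-e_j\},$$
with the same maximizers as in (2). In particular, $P_i$ is an integer.

Let $\alpha_i$ and $\beta_i$ be the first and last maximizers. Passing from $v-1$ to $v$ adds the nondecreasing function $\rho_v$ to the objective. Therefore $\alpha_{v-1}\preceq\alpha_v$ and $\beta_{v-1}\preceq\beta_v$. Evaluating the new objective at $\beta_{v-1}$ and the old one at $\alpha_v$, we obtain
$$0\le\rho_v(\beta_{v-1})\le p_v\le\rho_v(\alpha_v)\le\rho_v(s).\tag{6}$$
Order the $\rho_v(s)$ units between $v$ and $V\setminus U$ by their other end, clockwise from link $t$. By (6), rule (3) sends exactly the first $p_v$ of them through $t$. All amounts are integers between $0$ and $r_k$, so $\mathbf x^*\in X$.

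For $s\le i\le t$, the units that use both $i$ and $t$ are those sent through $t$ from the nodes $s+1,\dots,i$. Thus $q(i,t)=P_i$, and in particular $g(\mathbf x^*,t)=c_t$. Now (4) and (2) give $g(\mathbf x^*,i)=y_i\le c_i$. This proves (ii) and shows that $g(\mathbf x^*,s)=c_s$.

Let $j\in B$. A node $v$ as in (iii) exists because $\mu(s)\preceq j\preceq\mu(t)$. A unit uses both $s$ and $j$ exactly when it joins $U$ to $W_j$ and is sent through $s$. Hence
$$q(s,j)=\sum_{u\in U}\max\{0,\rho_u(j)-p_u\}.$$
For $u<v$ we have $\alpha_u\preceq\alpha_{v-1}\preceq j$, so $p_u\le\rho_u(j)$ by (6). For $u>v$ we have $j\preceq\beta_v\preceq\beta_{u-1}$, so $p_u\ge\rho_u(j)$. It follows that
$$q(s,j)=\max_{i\in\{v-1,v\}}\{R(i,j)-P_i\}.$$
By (5) and (2),
$$2(R(i,j)-P_i)=D(i,j)-y_i+c_s-D(s,j).$$
Substitution in (4) gives the formula in (iii). Finally, $D(i,j)-y_i\le c_j$ by the definition of $y_i$. □

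**Corollary 3** *The solution $\mathbf x^*$ is optimal for (P), and $z=\hat z$.*

**Proof:**
Lemma 2 gives $F(\mathbf x^*)\le\hat z$. For any $\mathbf x\in X$, let $\bar w(l)$ be the parity of the nonnegative integer $F(\mathbf x)-b_l-g(\mathbf x,l)$. By (4), $\bar w$ is a pattern. Moreover,
$$F(\mathbf x)\ge b_l+g(\mathbf x,l)+\bar w(l).$$
Adding this inequality for $l=i$ and $l=j$ and using (4), we get $2F(\mathbf x)\ge M_{\bar w}(i,j)$ for all $i,j$. Hence $F(\mathbf x)\ge\hat z$. □

**Lemma 4** *(i) Let $I$ be a nonleaf block, possibly auxiliary. List the links outside $I$ clockwise, starting after $I$. Those that prefer $I'$ form an initial segment.*

*(ii) For a block $I$ of the tree, the intervals of the blocks that $I$ splits lie on one path from the root to a leaf. Hence $I$ belongs to $O(\log n)$ locked pairs, which can be listed from the thresholds in $O(\log n)$ time.*

*(iii) Descend and Find take $O(\log n)$ time. Their answers are correct if the information they read is correct. This information concerns only their arguments and blocks obtained from them by taking halves.*

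**Proof:**
For $i\in I'$ and $i'\in I''$, Lemma 1(ii) shows that $E(i',j)-E(i,j)$ is nondecreasing as $j$ runs through the list. So is
$$h_{I''}(j)-h_{I'}(j)=\max_{i'\in I''}\ \min_{i\in I'}\ \{E(i',j)-E(i,j)+w_I(i')-w_I(i)\}.$$
This proves (i).

A tree interval disjoint from $I$ is contiguous in the list. It is therefore split exactly when it contains the links in positions $\theta(I)$ and $\theta(I)+1$, which can be tested in constant time. All such intervals are ancestors of one leaf, and each carries two blocks. This proves (ii).

A step of Descend preserves $h_I(j)$. A step of Find that replaces $I$ preserves $h_I(j)$ for every $j\in J$. It thus preserves the maximum value $\max_{j\in J}\{h_I(j)+w_J(j)\}$. Replacing $J$ is symmetric.

Suppose that the loop of Find stops while one block, say $I$, is not a leaf. Then $I$ splits $J$, so $J$ has at least two links. As the loop has stopped, $J$ also splits $I$. The pair is locked, and its maximum is stored.

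Each step takes constant time and descends one level. The height is $O(\log n)$, also for auxiliary blocks. This proves (iii). □

By Lemma 4(ii), the entries for locked pairs can be kept in arrays. If $I$ lies to the left of $J$, we keep $\mathrm{best}(I,J)$ in an array of length $O(\log n)$ belonging to $I$, indexed by the depth and the name of $J$. Pairs that are locked at the same time occupy different cells.

The next lemma is the standard range tree construction.

**Lemma 5** *With $O(n+|K|\log n)$ space and $O(\log^2n)$ worst-case time per update, any one of $b_l$, $D(i,j)$, $E(i,j)$, $\rho_v(j)$ and $w_I(i)$ can be computed in $O(\log^2 n)$ time. The structure can be built in $O(n+|K|\log^2n)$ time.*

**Proof:**
Represent pair $k$ by the points $(o(k),d(k))$ and $(d(k),o(k))$, each of weight $r_k$. Take a fixed balanced tree on the first coordinate. At each of its vertices, keep the corresponding points in a balanced search tree ordered by the second coordinate, with subtree sums. A point lies in $O(\log n)$ search trees, each of height $O(\log n)$. Thus changing a weight and summing a rectangle both take $O(\log^2n)$ time.

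Each of $D(i,j)$ and $\rho_v(j)$ is a sum over at most two rectangles. The offsets are prefix sums of their consecutive differences, which we keep in one more tree. An update changes at most two of these differences. Pattern values follow from Lemma 1(iii). □

We can now prove the main result.

**Theorem 6** *On a fixed ring of $n$ nodes, with unit-cost arithmetic, an optimal solution $\mathbf x^*$ of (P) can be maintained implicitly and deterministically in $O(\log^4n)$ worst-case time per update. The value $z$ is available in $O(1)$ time, and any $x_k^*$ or $g(\mathbf x^*,l)$ in $O(\log^2n)$ time. All answers between two updates refer to the same $\mathbf x^*$. Preprocessing takes $O(n\log^3n+|K|\log^2n)$ time, and the space is $O((n+|K|)\log n)$.*

**Proof:**
Assume that the stored information is correct before an update. We use two claims.

**Claim 1** *For a clean block $I$, its pattern, halves and threshold are unchanged, and $\mathrm{best}(I)$ remains correct. Two clean blocks are locked after the update exactly when they were locked before, and their stored entry remains correct.*

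**Proof:**
Let $\chi$ be the indicator function of $S$. A demand update adds $\delta|\chi(i)-\chi(j)|$ to $E(i,j)$. An offset update adds $\delta(\chi(i)+\chi(j))$.

On a clean block $I$, the function $\chi$ is constant. So $E$ changes on $I\times I$ by a constant, equal to $0$ or $2\delta$. This preserves the patterns on $I$ and its subintervals, their names, and the maximizers in $I\times I$.

For any fixed $j\notin I$, all the numbers $E(i,j)$ with $i\in I$ change by the same amount. The preference of $j$ is therefore unchanged, and so is $\theta(I)$.

If $J$ is clean as well, neither splitting relation between $I$ and $J$ changes. All values in $I\times J$ change by one constant, so the maximizers are preserved. □

**Claim 2** *Algorithm Update restores all the remaining information in $O(\log^4n)$ time.*

**Proof:**
Since $S$ is an interval, at most two tree intervals of each depth are dirty. There are thus $O(\log n)$ dirty blocks, and none is a leaf.

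When the threshold step reaches $I$, all deeper blocks have correct halves and thresholds. The name of $I'$ equals that of $I$, and the name of $I''$ is one value of $w_I$. Binary search is valid by Lemma 4(i). Each of its $O(\log n)$ probes needs two calls of Descend and $O(1)$ evaluations by Lemma 5. One threshold costs $O(\log^3n)$, so the whole step costs $O(\log^4n)$.

All thresholds in the tree are now correct. By Lemma 4(ii), there are $O(\log^2n)$ locked pairs with a dirty member. We list them and bucket them by the sum of their depths. Every newly locked pair is among them, by Claim 1.

When $\{I,J\}$ is processed, Find$(I',J)$ and Find$(I'',J)$ read only entries of currently locked pairs with a larger sum of depths. Such a pair has either two clean members or has already been processed. Its cell has not been overwritten by another pair, because we write only for currently locked pairs and these have different cells. By induction, both calls are correct, and hence so is $\mathrm{best}(I,J)$. Comparing the two results takes $O(\log^2n)$ time, so this step also costs $O(\log^4n)$.

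The recurrence for $\mathrm{best}(I)$ is correct because values in $I\times I$ are symmetric. It costs $O(\log^3n)$ in total. The two root blocks then supply $\max M_w$ and a maximizing pair for each pattern on $L$. Finally, there are $O(\log n)$ auxiliary blocks, and each threshold again costs $O(\log^3n)$. □

For preprocessing, build the structure of Lemma 5 and set $\mathrm{best}(I)=(l,l)$ for each leaf block on link $l$. Then run the three steps of Update with every nonleaf block treated as dirty. There are $O(n)$ blocks and $O(n\log n)$ locked pairs, which gives the stated time and space.

It remains to answer queries. They change nothing, and $\mathbf x^*$ is determined by the instance and the stored $w,s,t$. By Corollary 3, it is optimal and $z=\hat z$. The case $s=t$ is immediate from Lemmas 2 and 5, so let $s<t$.

For $s<i<t$, we have
$$E(j,i)+w(j)=D(i,j)-c_j+(\hat z+b_i).$$
Hence Descend$(B_\nu,i)$ returns a maximizer $\mu(i)$ of (2) in $O(\log n)$ time. For $i=s,t$ we use Lemma 2(i). Any $y_i$, $P_i$ or $p_v$ is therefore available in $O(\log^2n)$ time. So is the amount (3), which equals $x_k^*$ if $v=o(k)$ and $r_k-x_k^*$ if $v=d(k)$. The other pairs are routed entirely along a known path.

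The load of a link $i$ with $s\le i\le t$ is $y_i$. For $j\in B$, we bisect, starting from $(i_1,i_2)=(s,t)$ and preserving $\mu(i_1)\preceq j\preceq\mu(i_2)$. After $O(\log n)$ calls of Descend we have $i_2=i_1+1$, and Lemma 2(iii) gives the load. The total time is $O(\log^2n)$. □

## 4. Lower bounds

Throughout this section $b=0$. We first show that any algorithm which writes out its changes to an optimal routing needs $\Omega(n)$ time per update, even in the amortized sense.

**Proposition 7** *For $n=8m+4$ with $m\ge1$, there are two instances with unit demands, two updates apart, such that any optimal solution of one and any optimal solution of the other differ on at least $n/4-1$ common pairs.*

**Proof:**
Let $N=n/2$. For $1\le a\le N$, consider unit demands between $k$ and $k+N$ for all $k\in\{1,\dots,N\}\setminus\{a\}$. The loads of two opposite links add up to the odd number $N-1$. Thus $F(\mathbf x)\ge N/2$, with equality exactly when every load is $N/2-1$ or $N/2$.

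The load changes by $2x_k-1$ at each node $k\in\{1,\dots,N\}\setminus\{a\}$ and is unchanged at node $a$. Equality therefore forces the values $x_k$, in order of $k$, to alternate. The sequence $1,0,1,\dots,1$ does attain equality, so every optimal solution alternates.

Compare $a=1$ with $a=2m+2$. In the first instance $x_{2m+1}=x_{2m+3}$, and in the second these values differ. Hence all $2m$ pairs in one of the groups $\{2,\dots,2m+1\}$ and $\{2m+3,\dots,4m+2\}$ change direction. □

The second bound concerns the cell probe model, in which only memory accesses are counted. Larsen [7] considers $N$ insertions of points of an $N\times N$ grid with nonnegative $\Theta(\log N)$-bit integer weights. A query $(i,j)$ asks for the total weight of the points $(\alpha,\beta)$ with $\alpha\le i$ and $\beta\le j$. For cells of $\Theta(\log N)$ bits, he proves that the worst-case update time $t_u$ and the query time $t_q$ satisfy
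$$t_q=\Omega\big((\log N/\log(t_u\log N))^2\big).$$

**Theorem 8** *Suppose that a deterministic structure with $\Theta(\log n)$-bit cells supports demand updates and reports $z$, for $O(\log n)$-bit demands, using at most $T$ probes per operation. Then $T=\Omega((\log n/\log\log n)^2)$.*

**Proof:**
Let $N=\lfloor n/2\rfloor$. To insert a point $(\alpha,\beta)$, add twice its weight to the demand between nodes $\alpha$ and $N+\beta$. By Lemma 1(ii) for the links $n,i,N,N+j$, the answer to query $(i,j)$ is
$$\tfrac14\,\big(D(n,N)+D(i,N+j)-D(i,N)-D(n,N+j)\big).$$
It suffices to compute $D(l,l')$ for distinct links $l,l'$.

Fix an even $O(\log n)$-bit number $H$ larger than the total demand that the $N$ insertions can create. Add $H$ to the demand between the two end nodes of $l$, and do the same for $l'$. The cut $\{l,l'\}$ gains $2H$ and every other cut gains at most $H$, so $\{l,l'\}$ becomes the largest cut. All demands are even, so the two patterns are constant. Corollary 3 gives
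$$z=H+D(l,l')/2,$$
where $D$ refers to the demands before the two additions.

A query can simulate these two updates, keeping their writes in its own working memory, which is free in this model. We obtain $t_u\le T$ and $t_q=O(T)$. If $T\le\log^2n$, Larsen's bound gives the assertion, and otherwise it holds trivially. □
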